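\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cor}{\phi_{\mathrm{cor}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Width Bounds for Shallow Finite Element Operator Networks\\ on a Convection-Dominated Parametric PDE}
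\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite element operator networks (FEONet) treat singularly perturbed problems by adding correctors to the finite element basis. We determine how large the network itself must be when it has one hidden layer and its input is the convection field. The model is the convection-diffusion equation with diffusion $\eps$ in a periodic channel of dimension $d\ge2$, with a step as inflow datum. The input ranges over a ball of $C^s$ around a constant field, for an integer $s\ge2$. We prove that the least width giving a fixed maximum-norm accuracy $\delta<1/2$ is $\exp(\Theta(\eps^{-1/(4s+2)}))$ as $\eps\to0$. The lower bound allows arbitrary weights, locally bounded activations, linear encoders and input-independent correctors. Below this threshold, the best root-mean-square error at large width $W$, for the worst input distribution, is of exact order $(\log W)^{-s-1/2}$. The lower bounds persist for incompressible fields if $d\ge3$. For incompressible fields in the plane, or for networks of depth $O(\log(1/\eps))$, a size polynomial in $1/\eps$ suffices for the same maximum-norm accuracy.
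\end{abstract}

\section{Introduction}
Convection-diffusion equations describe the transport of heat and mass by a moving fluid. When the diffusion coefficient $\eps$ is small, so that the P\'eclet number $1/\eps$ is large, their solutions develop thin boundary and interior layers. Numerical analysis has produced stabilized schemes, adapted meshes and enriched bases for these layers \cite{RST}. Even without such devices, a uniform mesh resolves them at a cost polynomial in $1/\eps$.

Operator networks aim to replace repeated solves by one evaluation of a trained map \cite{ChenChen,DON}. In the Finite Element Operator Network (FEONet) of Hong, Ko and Lee \cite{FEONet}, a neural network receives the data of the equation, such as a source or a variable coefficient, and returns finite element coefficients. Layers are assigned to the basis, which is enriched by correctors. This works very well in the experiments of \cite{FEONet,eFEONet}, where the input of the singularly perturbed problems is the source. The convergence theory rests on universal approximation, which already holds with one hidden layer. Quantitative estimates rest on Barron-type regularity \cite{Barron} of the solution map; see \cite{HKL} for FEONet and \cite{Cao} for elliptic solution operators. The dependence on $\eps$ is left open in \cite{eFEONet}. This raises a basic question. If the basis resolves all layers, can the network that predicts the coefficients be of moderate size?

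The available lower bounds do not answer it. Those based on Kolmogorov widths \cite{OR,LMHM,HPU} restrict the number of basis functions, and they are algebraic. The exponential bounds of Lanthaler and Stuart \cite{LS} concern worst-case operators in a smoothness class, and not the solution operator of a prescribed equation. On the positive side, deep networks are known to approximate parametric transport problems efficiently \cite{LP,Dahmen}.

In this paper we answer the question for networks with one hidden layer whose input is the convection field, which we call the wind. We consider a periodic channel of dimension $d\ge2$ with a step as inflow datum. The winds lie in a ball of $C^s$ around a constant wind, where $s\ge2$ is an integer. For every fixed maximum-norm tolerance below half the height of the step, the least possible width satisfies
\begin{equation}\label{law}
\log W\asymp\eps^{-1/(4s+2)}\qquad(\eps\to0).
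\end{equation}
No logarithmic factor is lost, and the exponent does not depend on $d$. A finite element space of polynomial dimension approximates all the solutions, so the obstruction lies in the coefficient map. No corrector that is independent of the input can remove it. We also find the exact order of the mean-square error below this threshold, and we show that logarithmic depth, or incompressibility in the plane, restores a polynomial size.

The exponent has a simple origin. Two perturbations of the wind on a cell of length $1/n$ can deflect a streamline by $n^{-2s-1}$ times the product of their normalized amplitudes. A streamline that crosses $n$ cells therefore computes an inner product in $\R^n$. An interior layer of width $\sqrt\eps$ detects this inner product to unit accuracy when $n^{-2s-1}\approx\sqrt\eps$.

The lower bound needs an estimate for sums of ridge functions on a bounded set, with no restriction on the weights. Eldan and Shamir \cite{ES} and Venturi et al.\ \cite{VJOB} allow arbitrary weights but use heavy-tailed inputs. Daniely \cite{Daniely} treats functions of an inner product on spheres but bounds the weights. Theorem \ref{ridge} supplies the required estimate on a cube. Its proof builds on two known ideas: integration against score functions turns ridge functions into rank-one tensors \cite{JSA}, and a matrix of low complexity can be tested through traces, as in \cite{Razborov}. The upper bound combines adaptive linear measurements along a streamline, in the spirit of \cite{Kacewicz}, with the incremental coding of \cite{KT} and the sampling argument of \cite{Barron}. A Fourier expansion of the quadratic part of the deflection then gives the matching exponent.

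Section \ref{sec:model} describes the model and states the main results. Section \ref{sec:ext} treats a domain with a hole, planar incompressible winds and deep networks. Section \ref{sec:concl} concludes, and all proofs are in Appendix \ref{app}.

\section{FEONet with the wind as an input}\label{sec:model}

\subsection{Model description}
Fix integers $d\ge2$ and $s\ge2$. Let $\T=\R/\Z$ and $D=(0,1)\times\T^{d-1}$. We consider
\begin{equation}\label{pde}
\begin{aligned}
-\eps\Delta u+b\cdot\nabla u&=0&&\text{in }D,\\
u&=g(x_d)&&\text{on }\{x_1=0\},\\
u&=0&&\text{on }\{x_1=1\},
\end{aligned}
\end{equation}
where $0<\eps\le1$, and $g$ is the $1$-periodic function equal to $1$ on $(0,\frac12)$ and to $0$ on $[-\frac12,0]$. We write $u_\eps(x;b)$ for the bounded solution, whose values lie in $[0,1]$. The set of inputs is
\begin{equation}
\BB=\big\{b\in C^s(\T^d;\R^d):\ |\partial^\alpha(b-\ee_1)|\le\tfrac12\ \text{ for all }|\alpha|\le s\big\},
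\end{equation}
and $\BB_{\rm div}$ consists of its divergence-free elements. Every $b\in\BB$ satisfies $b_1\ge\frac12$ and $|b|\le\frac32$. In particular, all streamlines cross the channel.

Following \cite{FEONet}, a \emph{standard FEONet} is a map
\begin{equation}\label{feonet}
\widehat u(x;b)=\cor(x)+\sum_{k=1}^{N(h)}\widehat\alpha_k(\om)\phi_k(x).
\end{equation}
Here $\om$ is the vector of values of $b$ on a uniform grid of sensors, and $\widehat\alpha$ is a ReLU network. The $\phi_k$ are the P1 basis functions at the interior nodes $x^{(k)}$ of a uniform triangulation with spacing $h$. The corrector $\cor$ is the bounded harmonic function with the boundary values in \eqref{pde}. We denote by $\NN_W$ the set of standard FEONets with one hidden layer of at most $W$ neurons.

The lower bounds hold for the larger class $\RR_W\supset\NN_W$ of all maps
\begin{equation}\label{class}
\widehat u(x;b)=\sum_{j=1}^W\sigma_j\big(x,\ell_j(b)\big),
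\end{equation}
where the $\ell_j$ are linear functionals and the $\sigma_j$ are Borel functions, locally bounded in the second variable.

\begin{remark}
The class $\RR_W$ allows any linear encoder, weights of any magnitude, and any number of basis functions and correctors. These may depend on $\eps$, but not on $b$. It contains DeepONets with an arbitrary trunk and a branch with one hidden layer of width $W$. It also contains predictors built from a dot-product kernel and $W$ training samples. A lower bound for $\RR_W$ applies to supervised and unsupervised training alike.
\end{remark}

\subsection{Complexity analysis of FEONet}
Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $s$ and, where it occurs, the tolerance $\delta$. The same applies to the thresholds implicit in ``small $\eps$'', ``large $n$'' and ``large $W$''.

\paragraph{Analytic framework}
We lift periodic functions to $\R^d$ and represent points of $D$ with $|x_j|\le\frac12$ for $j\ge2$. The backward streamline $\gamma(t)=\gamma(t;b)$ from $x$ solves
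\[
\dot\gamma=-b(\gamma),\qquad\gamma(0)=x.
\]
It meets $\{x_1=0\}$ at a time $T\in[2x_1/3,2x_1]$, and we set $\Gamma(x;b)=\gamma_d(T)$. Then $|\Gamma|\le\frac32$. By Gronwall's inequality, $\Gamma$ is uniformly Lipschitz in the lifted point $x$ and in $b\in C^0$. For fixed $x_1$, the map $x\mapsto\gamma(T)$ is uniformly bi-Lipschitz between cross sections. Let $\varrho(t)=\dist(t,\frac12\Z)$ be the distance to the jumps of $g$. Our first lemma reduces the solution operator to $\Gamma$ and a bounded number of point values.

\begin{lemma}\label{reduce}
{\rm(a)} For all $x\in D$ and $b\in\BB$,
\[
|u_\eps(x;b)-g(\Gamma(x;b))|\le C\sqrt\eps\Big(\frac1{\varrho(\Gamma(x;b))}+\frac1{\dist(x,\partial D)}\Big).
\]
{\rm(b)} For every $\delta>0$ there are a constant $K$ and a vector $Pb\in\R^m$ of point values of $b$ with the following property. For small $\eps$ and every $x\in D$, there is a $K$-Lipschitz function $H_x:\R^{m+1}\to\R$ such that
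\[
\sup_{b\in\BB}\Big|u_\eps(x;b)-H_x\Big(Pb,\frac{\Gamma(x;b)}{\sqrt{\eps x_1}}\Big)\Big|\le\delta.
\]
Moreover, $H_x(\zeta)=\int_{|\theta|\le K}e^{\ii\theta\cdot\zeta}\widehat H_x(\theta)\dd\theta$ with $\int|\widehat H_x|\le K/\sqrt{\eps x_1}$.
\end{lemma}

\paragraph{Lower bound}
Let $y,z\in[-1,1]^n$ have independent entries with density $\cos^2(\pi t/2)$, and put $Q=y\cdot z$. A \emph{ridge sum of width $W$} is a function
\[
N(y,z)=\sum_{j=1}^W\sigma_j(w_j\cdot y+w_j'\cdot z)
\]
with arbitrary $w_j,w_j'\in\R^n$ and locally bounded Borel functions $\sigma_j:\R\to\R$. The next estimate involves only the norm of the whole sum, so cancellation between large neurons does not affect it.

\begin{theorem}\label{ridge}
There are absolute constants $\kappa_0,c_0>0$ such that every ridge sum $N$ of width $W$ satisfies
\[
\big|\E[Ne^{\ii\kappa Q}]\big|\le\sqrt{2W}\,e^{-c_0\kappa^2n}\,(\E N^2)^{1/2}\qquad\text{for }|\kappa|\le\kappa_0.
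\]
\end{theorem}

It follows that a ridge sum of subexponential width cannot locate a jump in $Q$.

\begin{lemma}\label{threshold}
For every $\delta\in(0,\frac12)$ there is $\eta>0$ such that the following holds for large $n$ and $|q|\le\sqrt n$. Let $F(y,z)$ be measurable, with $|F|\le1$ everywhere and $|F-\one_{\{Q>q\}}|\le\eta$ wherever $|Q-q|\ge1$. Then every ridge sum $N$ of width $W\le e^{cn}$ satisfies
\[
\sup|F-N|>\delta\qquad\text{and}\qquad\E|F-N|^2\ge cn^{-1/2}.
\]
\end{lemma}

The inner product is realized by the following family of winds.

\begin{lemma}\label{gadget}
There is $a>0$ such that the following holds for large $n$, with $\lambda=a^2n^{-2s-1}$. There is an affine map $(y,z)\mapsto b_{y,z}$ from $[-1,1]^{2n}$ into $\BB$, and into $\BB_{\rm div}$ if $d\ge3$, such that
\[
|\Gamma(x;b_{y,z})-x_d-\lambda Q|\le\lambda/2
\]
for all $x$ in $E_n=\{x\in D:\ \frac12\le x_1\le\frac34,\ \dist(nx_2,\Z)\le\frac18,\ |x_d|\le\lambda\sqrt n\}$.
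\end{lemma}

\paragraph{Upper bound}
For a real linear functional $\ell$ on $C^{s-1}(\T^d;\R^d)$, let $|\ell|$ denote its norm. We use a version of the spectral Barron norm that records mass and frequency separately.

\begin{definition}
A function $F:\BB\to\mathbb C$ has \emph{size} $(A,R)$ if $F(b)=\int e^{\ii\ell_\theta(b)}\dd\mu(\theta)$ for a measurable family of such functionals and a complex measure $\mu$ with
\[
\int\dd|\mu|\le A,\qquad\int|\ell_\theta|\dd|\mu|\le AR.
\]
\end{definition}

The following lemma is the sampling argument of Maurey and Barron \cite{Barron} in our setting.

\begin{lemma}\label{sampling}
Let $F$ be real and of size $(A,R)$ with $A,R\ge1$, and let $0<\eta<1$. Then $F$ is uniformly within $\eta$ on $\BB$ of a function $\sum_{j=1}^Wc_j\max\{0,\ell_j(b)+t_j\}$ with $W\le C(AR/\eta)^{d+3}$.
\end{lemma}

The next result shows that no family of winds in $\BB$ is essentially harder than that of Lemma \ref{gadget}.

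\begin{theorem}\label{tree}
For large $n$ and every $x\in D$, there are finitely many functions $\chi_\nu\ge0$ with $\sum_\nu\chi_\nu=1$ on $\BB$, and real functions $\Gamma_\nu$ on $\BB$, such that:
\begin{itemize}
\item[\rm(i)] $|\Gamma_\nu(b)-\Gamma(x;b)|\le Cx_1n^{-2s-1}$ whenever $\chi_\nu(b)\neq0$;
\item[\rm(ii)] for every $\kappa\in\R$, the function $\sum_\nu\chi_\nu e^{\ii\kappa\Gamma_\nu}$ has size
$\big(\exp(Cn+C|\kappa|x_1n^{-2s}),\ n^C(1+|\kappa|)\big)$.
\end{itemize}
\end{theorem}

\paragraph{Complexity of FEONet}
For $x_1$ of order one, the layer contains frequencies $|\kappa|\lesssim\eps^{-1/2}$. The two terms in the exponent in (ii) then balance at $n\approx\eps^{-1/(4s+2)}$. At the same value of $n$, the deflection $\lambda$ in Lemma \ref{gadget} equals the layer width. This leads to our main theorem, which is the precise form of \eqref{law}.

\begin{theorem}\label{main}
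Fix $\delta\in(0,\frac12)$ and let $\eps$ be small.
\begin{itemize}
\item[\rm(i)] Let $x^*=(\frac34,0,\dots,0)$. If $\widehat u\in\RR_W$ and $|u_\eps(x^*;b)-\widehat u(x^*;b)|\le\delta$ for all $b\in\BB$, then
\[
W\ge\exp\big(c\,\eps^{-1/(4s+2)}\big).
\]
If $d\ge3$, it is enough to assume this accuracy for $b\in\BB_{\rm div}$.
\item[\rm(ii)] There is $\widehat u\in\NN_W$, with at most $\eps^{-C}$ sensors and nodes, such that
\[
\sup_{b\in\BB}\sup_{x\in D}|u_\eps(x;b)-\widehat u(x;b)|\le\delta\qquad\text{and}\qquad W\le\exp\big(C\eps^{-1/(4s+2)}\big).
\]
\end{itemize}
\end{theorem}

The range of $\delta$ cannot be enlarged, since the constant $\frac12$ has error at most $\frac12$. We next turn to the mean-square norm used in the analysis of \cite{FEONet,eFEONet}.

\begin{theorem}\label{mainL2}
Let $W$ be large and $W\le\exp(c\,\eps^{-1/(4s+2)})$. There is a probability measure $\mathbb P$ on $\BB$, depending on $W$ but not on $\eps$, such that
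\begin{align*}
\inf_{\widehat u\in\RR_W}\Big(\E_{b\sim\mathbb P}\|u_\eps(\cdot;b)-\widehat u(\cdot;b)\|_{L^2(D)}^2\Big)^{1/2}&\ge c\,(\log W)^{-s-1/2},\\
\inf_{\widehat u\in\NN_W}\ \sup_{b\in\BB}\|u_\eps(\cdot;b)-\widehat u(\cdot;b)\|_{L^2(D)}&\le C(\log W)^{-s-1/2}.
\end{align*}
If $d\ge3$, then $\mathbb P$ is supported in $\BB_{\rm div}$.
\end{theorem}

\begin{remark}
Suppose that a discretization of \eqref{pde} has error at most $\delta<\frac12$ at $x^*$ for all $b\in\BB$. If its value at $x^*$ has size $(A,R)$ with $A,R\ge1$, then Lemma \ref{sampling} and Theorem \ref{main}(i) give $AR\ge\exp(c\,\eps^{-1/(4s+2)})$. Error estimates in terms of spectral Barron norms therefore cannot have constants polynomial in the P\'eclet number for this problem.
\end{remark}

\section{Further extensions}\label{sec:ext}

\subsection{A domain with a hole}
The lower bound needs an interior layer, but it does not need discontinuous data. An obstacle creates such a layer by itself. We illustrate this on a square with a circular hole, one of the test geometries of \cite{FEONet}.

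\begin{theorem}\label{hole}
Let $d=2$, $0<r_0<1$ and $D'=\{x\in(-1,1)^2:|x|>r_0\}$. For $b\in\BB$, let $u_\eps'(\cdot;b)$ solve
\[
-\eps\Delta u+b\cdot\nabla u=1\quad\text{in }D',\qquad u=0\quad\text{on }\partial D'.
\]
Fix $\delta\in(0,\frac12)$ and let $\eps$ be small. If a map of the form \eqref{class} is uniformly within $\delta$ of $u'_\eps$ on $D'\times\BB$, then $W\ge\exp(c\,\eps^{-1/(4s+2)})$. Here the constants may also depend on $r_0$.
\end{theorem}

\subsection{Incompressible winds in the plane}
We return to \eqref{pde}. For a planar incompressible wind, the side of a streamline on which a point lies is given by the sign of a flux. A flux is linear in the wind, so one neuron can test it. The restriction to $d\ge3$ in the incompressible case of Theorem \ref{main}(i) is therefore necessary.

\begin{theorem}\label{planar}
Let $d=2$ and $\delta>0$. For small $\eps$ there is $\widehat u\in\NN_W$, with at most $\eps^{-C}$ neurons, sensors and nodes, that is uniformly within $\delta$ of $u_\eps$ on $D\times\BB_{\rm div}$.
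\end{theorem}

\subsection{Deep networks}
The flow is a composition of simple maps, a fact also used in \cite{LP,Dahmen}. Together with Theorem \ref{main}, the following bound gives an exponential separation between shallow and deep FEONets.

\begin{theorem}\label{deep}
Let $d\ge2$ and $\delta>0$. For small $\eps$ there is a standard FEONet with at most $C\log(1/\eps)$ layers, and at most $\eps^{-C}$ neurons, sensors and nodes, that is uniformly within $\delta$ of $u_\eps$ on $D\times\BB$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
For the channel problem \eqref{pde} with $C^s$ winds, one hidden layer of width $W$ can follow an interior layer down to the thickness $(\log W)^{-2s-1}$ and no further. Enriching the basis does not change this limit, while adding depth removes it.

The scope of these results is as follows. The lower bounds concern one hidden layer, so they do not cover the multilayer convolutional networks in the experiments of \cite{FEONet}. The upper bounds are proved for the channel only, and they assert the existence of networks without analyzing their training. The constants are not tracked, so the results do not predict the width needed at a particular $\eps$. We leave open the sharp exponent for $s<2$, and whether some fixed depth allows a polynomial size.

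\appendix
\section{Proof of theoretical results}\label{app}

\subsection{Reduction to the streamline}
Let $B$ be a standard Brownian motion in $\R^d$, and let
\[
\mathrm dX_t=-b(X_t)\dd t+\sqrt{2\eps}\dd B_t,\qquad X_0=x.
\]
Let $\tau$ be the exit time from $D$, and let $\tau_0\ge\tau$ be the first time at which $X^1=0$. The Feynman--Kac formula gives $u_\eps(x;b)=\E[g(X^d_\tau)\one_{\{\tau=\tau_0\}}]$. Since $X^1_t\le x_1-t/2+\sqrt{2\eps}B^1_t$, comparison with a drifted Brownian motion yields
\begin{equation}\label{outflow}
\E\tau_0\le2x_1,\qquad|u_\eps(x;b)-\E g(X^d_{\tau_0})|\le e^{-(1-x_1)/(2\eps)}.
\end{equation}
We also use Girsanov's theorem \cite{KS} combined with Pinsker's inequality. For bounded Lipschitz winds $b,b'$ and a stopping time $\vartheta$, the laws of the two paths stopped at $\vartheta$ differ in total variation by at most
\begin{equation}\label{girsanov}
\|b-b'\|_\infty\big(\E\vartheta/(8\eps)\big)^{1/2}.
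\end{equation}
The expectation may be taken for either wind. The proof below is a small-noise expansion in the manner of \cite{FW}.

\begin{proof}[Proof of Lemma \ref{reduce}]
(a) Put $M=\sqrt{2\eps}\sup_{t\le3x_1}|B_t|$. The law of $M/\sqrt{\eps x_1}$ is fixed. Gronwall's inequality gives $|X_t-\gamma(t)|\le C_0M$ on $[0,3x_1]$. The event $\{C_0M<x_1/2\}$ fails with probability at most $C\sqrt{\eps/x_1}$. On this event $\tau_0<3x_1$, because $\gamma_1(3x_1)\le-x_1/2$. Since $|\gamma_1(\tau_0)|\le C_0M$, we also have
\begin{equation}\label{close}
|\tau_0-T|+|X_{\tau_0}-\gamma(T)|\le CM.
\end{equation}
Hence $g(X^d_{\tau_0})=g(\Gamma)$ on this event unless $CM\ge\varrho(\Gamma)$. Markov's inequality and \eqref{outflow} prove (a).

(b) \emph{Step 1: Gaussian approximation.} Let $U(t,r)$ be the propagator of $\dot\xi=-\nabla b(\gamma(t))\xi$, and put
\[
Z_t=\sqrt{2\eps}\int_0^tU(t,r)\dd B_r,\qquad v=\ee_d-\frac{b_d}{b_1}(\gamma(T))\,\ee_1.
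\]
On $[0,3x_1]$, Gronwall's inequality gives $|Z_t|\le CM$ and $X_t-\gamma(t)=Z_t+O(M^2)$. We have $v\cdot\dot\gamma(T)=0$, and the first coordinates of $X_{\tau_0}$ and $\gamma(T)$ vanish. On the event above, \eqref{close} therefore yields
\[
X^d_{\tau_0}-\Gamma=v\cdot(X_{\tau_0}-\gamma(T))=v\cdot Z_T+\sqrt{2\eps}\,v\cdot(B_{\tau_0}-B_T)+O(M^2).
\]
Let $\eps/x_1\to0$. Then $|\tau_0-T|/x_1\to0$ in probability. By Brownian scaling and the uniform continuity of Brownian paths, the last two terms are $o(\sqrt{\eps x_1})$ in probability, uniformly in $x$ and $b$.

The variable $v\cdot Z_T$ is a centered Gaussian with variance $\eps x_1V(b)$, where
\[
V(b)=\frac2{x_1}\int_0^T|U(T,r)^\top v|^2\dd r\in[c,C].
\]
The quantities $T/x_1$, $U$ and $v$ are uniformly Lipschitz functions of $b\in\BB$ in the $C^1$ norm, and hence so is $V$. The probability that $\Gamma+v\cdot Z_T$ lies within $t\sqrt{\eps x_1}$ of $\frac12\Z$ is at most $Ct$. Thus
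\[
\E g(X^d_{\tau_0})-\E g(\Gamma+v\cdot Z_T)\to0
\]
uniformly as $\eps/x_1\to0$. Set
\[
\Delta_x(b,b')=\|b-b'\|_{C^1}+\frac{|\Gamma(x;b)-\Gamma(x;b')|}{\sqrt{\eps x_1}}.
\]
The Gaussian laws for $b$ and $b'$ differ by at most $C\Delta_x$ in total variation. By \eqref{outflow}, there is $K_1=K_1(\delta)$ such that
\begin{equation}\label{middle}
|u_\eps(x;b)-u_\eps(x;b')|\le\delta/8+C\Delta_x(b,b')\qquad\text{if }K_1\eps\le x_1\le1-K_1\eps.
\end{equation}

\emph{Step 2: the two ends.} If $x_1<K_1\eps$, then \eqref{girsanov} with $\vartheta=\tau$ and \eqref{outflow} bound the left side of \eqref{middle} by $C\|b-b'\|_\infty$.

Let $x_1>1-K_1\eps$ and $t_*=K_2\eps$. Call a path good if it stays within $2K_2\eps$ of $x$ up to time $t_*$ and satisfies $X^1_{t_*}\le1-K_1\eps$. The noise up to this time is of order $\eps\sqrt{K_2}$. So for $K_2=K_2(\delta)$ large, a path is good with probability at least $1-\delta/8$, for every wind. For small $\eps$, a good path that exits by time $t_*$ does so where the boundary value is zero. The Markov property gives
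\[
\big|u_\eps(x;b)-\E\big[u_\eps(X_{t_*};b)\one_{\{\text{good},\ \tau>t_*\}}\big]\big|\le\delta/8.
\]
The endpoint $x'$ of a good path is covered by \eqref{middle}, and $\Delta_{x'}\le2\Delta_x+C\sqrt\eps$. We compare the two expectations by \eqref{girsanov} with $\vartheta=t_*$. In all three cases we obtain, for small $\eps$,
\begin{equation}\label{stab}
|u_\eps(x;b)-u_\eps(x;b')|\le\delta/2+C\Delta_x(b,b')\qquad(x\in D).
\end{equation}

\emph{Step 3: construction of $H_x$.} Let $Pb$ consist of the values of $b$ on a grid of spacing $r$. For $b,b'\in\BB$ we have $\|b-b'\|_\infty\le|Pb-Pb'|+Cr$ and, by interpolation, $\|b-b'\|_{C^1}\le C\|b-b'\|_\infty^{1/2}$. Write $\zeta(b)=(Pb,\Gamma(x;b)/\sqrt{\eps x_1})$. For $r=r(\delta)$ small and $\Lambda=\Lambda(\delta)$ large, \eqref{stab} becomes
\[
|u_\eps(x;b)-u_\eps(x;b')|\le3\delta/4+\Lambda|\zeta(b)-\zeta(b')|.
\]
The function
\[
H(\zeta)=\min\Big\{1,\ \inf_{b'\in\BB}\big(u_\eps(x;b')+\Lambda|\zeta-\zeta(b')|\big)\Big\}
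\]
is $\Lambda$-Lipschitz, takes values in $[0,1]$, and satisfies $|H(\zeta(b))-u_\eps(x;b)|\le3\delta/4$. Multiply it by a $1$-Lipschitz cutoff that equals one on $\zeta(\BB)$ and whose support has volume at most $C/\sqrt{\eps x_1}$. Then convolve with a real Schwartz kernel of integral one and compact spectrum, at a scale depending only on $\delta$, so that the function changes by at most $\delta/4$. The result $H_x$ has a bounded Lipschitz constant and a bounded spectrum, and $|\widehat H_x|\le C/\sqrt{\eps x_1}$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{ridge}]
We may assume $\kappa\ne0$. We may also assume that the $\sigma_j$ are smooth, by approximating each ridge term in $L^2$. Put $\varsigma(t)=\tan(\pi t/2)$. Then $\E\varsigma(y_1)=0$ and $\E\varsigma(y_1)^2=1$. The density vanishes at $\pm1$, so integration by parts gives
\begin{equation}\label{ibp}
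\E[f(y_1)\varsigma(y_1)]=\pi^{-1}\E f'(y_1)\qquad\text{for }f\in C^1[-1,1].
\end{equation}
Decompose
\begin{equation}\label{decomp}
e^{\ii\kappa y_1z_1}=a_0+a_1\varsigma(y_1)\varsigma(z_1)+a_2\psi(y_1,z_1),
\end{equation}
where $\psi$ has unit norm and is orthogonal to $1$ and to $\varsigma(y_1)\varsigma(z_1)$. Then $|a_0|^2+|a_1|^2+|a_2|^2=1$. The function $\psi$ is even under $(y_1,z_1)\mapsto(-y_1,-z_1)$, while $\varsigma$ is odd. Hence the five functions
\begin{equation}\label{five}
1,\qquad\varsigma(y_1),\qquad\varsigma(z_1),\qquad\varsigma(y_1)\varsigma(z_1),\qquad\psi(y_1,z_1)
\end{equation}
are orthonormal. We have $a_0=1+O(\kappa^2)$ and, by \eqref{ibp}, $a_1=\ii\kappa/\pi^2+O(\kappa^2)$. We can thus choose $\kappa_0$ and $c_0$ so that $2c_0\kappa^2\le|a_1|^2\le|a_0|^2/2$ for $|\kappa|\le\kappa_0$.

For $J\subset\{1,\dots,n\}$, put $\psi_J=\prod_{i\in J}\psi(y_i,z_i)$. For $0\le l\le n-|J|$, define a matrix indexed by the $l$-element subsets $S,S'$ of the complement of $J$:
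\[
G_{J,l}(S,S')=\E\Big[N\,\psi_J\prod_{i\in S}\varsigma(y_i)\prod_{i\in S'}\varsigma(z_i)\Big].
\]
The test functions are distinct tensor products of the functions \eqref{five}. Bessel's inequality gives
\[
\sum_{J,l}\|G_{J,l}\|_F^2\le\E N^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. By \eqref{ibp}, one term $\sigma(w\cdot y+w'\cdot z)$ contributes
\[
\pi^{-2l}\,\E\big[\sigma^{(2l)}(w\cdot y+w'\cdot z)\,\psi_J\big]\prod_{i\in S}w_i\prod_{i\in S'}w_i'
\]
to the entry $(S,S')$. This is a matrix of rank at most one. Hence $G_{J,l}$ has rank at most $W$, and $|\tr G_{J,l}|\le\sqrt W\|G_{J,l}\|_F$.

Multiplying \eqref{decomp} over the $n$ pairs of variables, we find
\[
\E[Ne^{\ii\kappa Q}]=\sum_{J,l}a_2^{|J|}a_1^la_0^{n-|J|-l}\tr G_{J,l}.
\]
The coefficients satisfy
\[
\sum_{J,l}|a_2|^{2|J|}|a_1|^{2l}|a_0|^{2(n-|J|-l)}\le2\big(|a_2|^2+|a_0|^2\big)^n=2\big(1-|a_1|^2\big)^n\le2e^{-2c_0\kappa^2n}.
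\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{threshold}]
Choose $\eta>0$ with $\frac12-5\eta>\delta$. There is a real odd Schwartz function $\varphi$ whose Fourier transform has compact support in $\{0<|\kappa|<\kappa_0\}$, and such that
\[
\int|\varphi|=1,\qquad\int_0^\infty\varphi\ge\tfrac12-\eta,\qquad\int_{-1}^1|\varphi|\le\eta.
\]
To construct it, let $\varphi_0(t)=te^{-t^2}$. Let $k$ be a real even Schwartz function whose Fourier transform has compact support and equals one near zero, and put $k_r=r^{-1}k(\cdot/r)$. Since $\int\varphi_0=0$, we have $\varphi_0*(k_{1/r}-k_r)\to\varphi_0$ in $L^1$ as $r\to\infty$. Fix $r$ large, normalize, and apply a sufficiently wide dilation preserving the $L^1$ norm.

We use Gnedenko's local limit theorem \cite[Chapter VII]{Petrov}: for i.i.d.\ variables of finite variance, if some partial sum has a bounded density, then the densities of the normalized sums converge uniformly to the Gaussian density. The density of $y_1z_1$ is at most $2\log(1/|t|)$ on $[-1,1]$. It is square integrable, so the sum of two copies has a bounded density. Let $p$ be the density of $Q$ at $q$. Uniformly for $|q|\le\sqrt n$, we obtain $p\asymp n^{-1/2}$ and
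\[
\E f(Q-q)=p\Big(\int f+o(1)\Big)\qquad\text{for each fixed }f\in L^1(\R).
\]
With $t=Q-q$, the hypothesis on $F$ gives
\[
F\varphi(t)\ge\one_{\{t>0\}}\varphi(t)-\eta|\varphi(t)|-2\cdot\one_{\{|t|<1\}}|\varphi(t)|.
\]
Hence $\E[F\varphi(Q-q)]\ge p(\frac12-4\eta-o(1))$.

We may assume $\E N^2\le4$, since otherwise both conclusions are immediate. Fourier inversion and Theorem \ref{ridge} give $|\E[N\varphi(Q-q)]|\le C\sqrt We^{-c'n}$ for some $c'>0$. This is $o(p)$ if $W\le e^{c'n}$. Thus
\[
\E[(F-N)\varphi(Q-q)]\ge p\big(\tfrac12-4\eta-o(1)\big).
\]
The first conclusion follows from $\E|\varphi(Q-q)|=p(1+o(1))$. The second follows from $\E\varphi(Q-q)^2\le Cp$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gadget}]
Take $\psi_1,\psi_2\in C_c^\infty(0,1)$ with $\int\psi_1\psi_2'=-1$. Let $\theta$ be smooth and $1$-periodic, with $\theta(t)=t$ for $|t|\le\frac14$. Put $r_i=4nx_1-n-i+1$, and for $0\le x_1\le1$ define
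\[
b_{y,z}=\ee_1+4an^{-s}\sum_{i=1}^n\Big(y_i\psi_1'(r_i)\,\ee_2+z_i\psi_2'(r_i)\,\theta(nx_2)\,\ee_d\Big).
\]
The summands have disjoint supports in $\{\frac14<x_1<\frac12\}$. So the periodic extension belongs to $\BB$ if $a$ is small. It is divergence-free if $d\ge3$.

We follow a streamline through the $i$th cell in the direction of increasing $r=r_i\in[0,1]$. Suppose first that $d\ge3$. Then $x_2$ is displaced by $an^{-s-1}y_i\psi_1(r)$, and it returns to its initial value at $r=1$. For a streamline through $E_n$, the value $\theta(nx_2)$ is a constant plus $an^{-s}y_i\psi_1(r)$. The increment of $x_d$ is therefore exactly $\lambda y_iz_i\int\psi_1\psi_2'=-\lambda y_iz_i$.

If $d=2$, then as long as $|x_2|\le1/(4n)$,
\[
\frac{\mathrm dx_2}{\mathrm dr}=an^{-s-1}y_i\psi_1'(r)+an^{-s}z_i\psi_2'(r)\,x_2.
\]
The integrating factor equals one at both ends of the cell, so the increment is
\[
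an^{-s-1}y_i\int_0^1\psi_1'(r)e^{-an^{-s}z_i\psi_2(r)}\dd r=-\lambda y_iz_i+O(n^{-3s-1}).
\]
A solution of this linear equation through $E_n$ satisfies $|x_2|\le Cn^{-s-1}<1/(4n)$ in all cells, so it is the streamline.

In both cases, summing over the cells gives $x_d=\Gamma-\lambda Q+O(n^{-3s})$. Finally, $n^{-3s}=o(\lambda)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{mainL2}]
For Theorem \ref{mainL2} take $\delta=\frac14$. Let $x\in E_n$, $q=-x_d/\lambda$ and $F(y,z)=u_\eps(x;b_{y,z})$. If $|Q-q|\ge1$, then $\Gamma$ has the sign of $Q-q$ and $\lambda/2\le|\Gamma|\le3\lambda n<\frac14$. For such $(y,z)$, Lemma \ref{reduce}(a) gives
\[
|F-\one_{\{Q>q\}}|\le C\sqrt\eps/\lambda.
\]
This is at most the number $\eta$ of Lemma \ref{threshold} provided that
\begin{equation}\label{nrange}
n\le c_1\eps^{-1/(4s+2)},
\end{equation}
with $c_1$ small. Since $b_{y,z}$ is affine in $(y,z)$, the function $\widehat u(x;b_{y,z})$ is a ridge sum of width $W$.

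For Theorem \ref{main}(i), take the largest $n$ satisfying \eqref{nrange} and apply Lemma \ref{threshold} at $x^*\in E_n$.

For Theorem \ref{mainL2}, take the least $n$ with $W\le e^{cn}$, where $c$ is the constant of Lemma \ref{threshold}. Then $n\asymp\log W$, and the hypothesis on $W$, with a small enough constant, gives \eqref{nrange}. Let $\mathbb P$ be the law of $b_{y,z}$. Since $|E_n|\ge c\lambda\sqrt n$, Lemma \ref{threshold} and Fubini's theorem give
\[
\E\|u_\eps-\widehat u\|_{L^2(D)}^2\ge c|E_n|n^{-1/2}\ge cn^{-2s-1}.\qedhere
\]
\end{proof}

\subsection{Upper bound}
We use the following rules, which are immediate from the definition of size.
\begin{itemize}
\item A sum or integral of functions of sizes $(A_\theta,R)$ has size $(\int A_\theta,R)$.
\item A product of functions of sizes $(A,R)$ and $(A',R')$ has size $(AA',R+R')$.
\item If $F$ has size $(A,R)$, then $e^{\ii F}$ has size $(e^A,AR)$, by the exponential series.
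\item For fixed $\rho\in C_c^\infty(\R)$ and any $t\in\R$, the function $\rho(\ell(b)+t)$ has size $(C,C|\ell|)$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{sampling}]
Put $A'=\int(1+|\ell_\theta|)\dd|\mu|\le2AR$, and draw $\theta$ from $(1+|\ell_\theta|)|\mu|/A'$. For suitable phases $t_\theta$ we have $F=A'\E f_\theta$, where
\[
f_\theta(b)=\frac{\cos(\ell_\theta(b)+t_\theta)}{1+|\ell_\theta|}.
\]
Each $f_\theta$ is bounded by one and $1$-Lipschitz in the $C^{s-1}$ norm. Let $r=\eta/(8AR)$. In this norm $\BB$ has an $r$-net with at most $\exp(Cr^{-d})$ elements \cite{KT}. By Hoeffding's inequality, some average of $Cr^{-d-2}$ samples is within $r$ of $\E f_\theta$ on the net, and hence within $3r$ on $\BB$. Each nonconstant $f_\theta$ is a $1$-Lipschitz function of the bounded variable $\ell_\theta(b)/|\ell_\theta|$. Piecewise linear interpolation approximates it within $r$ using $C/r$ neurons. The total error is at most $4rA'\le\eta$.
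\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
Fix $\rho\in C_c^\infty(-1,1)$ with $\rho\ge0$ and $\sum_{j\in\Z}\rho(\cdot-j)=1$. We build the partition of unity by successive splitting, starting from $\chi=1$. The \emph{cell} of $\chi$ is $\{b\in\BB:\chi(b)\ne0\}$. To \emph{measure} a functional $\ell$ with resolution $\Delta$ means to replace $\chi$ by those functions $\chi(b)\rho(\ell(b)/\Delta-j)$ whose cells are nonempty. The oscillation of $\ell$ on each new cell is at most $2\Delta$. If its oscillation on the old cell is at most $L\Delta$, there are at most $L+3$ new cells. Put $t_i=i/n$ for $0\le i\le2n$.

\emph{Step 1: the wind near the streamline.} For $i=0,\dots,2n$ we do the following in each current cell. We choose a wind $b^*$ in the cell and put $p_i=\gamma(t_i;b^*)$. We then measure all components of $\partial^\alpha b(p_i)$, $|\alpha|<s$, with resolution $n^{|\alpha|-s}$. By Taylor's theorem, any two winds in a resulting cell satisfy
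\begin{equation}\label{jets}
|\partial^\alpha(b-b')|\le Cn^{|\alpha|-s}\quad\text{within distance $3/n$ of $p_i$},\qquad|\alpha|\le s.
\end{equation}

We claim that $|\gamma(t_i;b)-p_i|\le1/n$ for all $b$ in the cell in which $p_i$ is chosen. This is clear for $i=0$. Suppose that it holds for all $j<i$. Then for $t\in[t_j,t_{j+1}]$ the point $\gamma(t;b)$ is within $3/n$ of $p_j$. So \eqref{jets} and Gronwall's inequality give $|\gamma(t_i;b)-\gamma(t_i;b^*)|\le Cn^{-s}\le1/n$, which proves the claim.

In particular, $|p_i-p_{i-1}|\le3/n$. By \eqref{jets} at $p_{i-1}$, each measurement with $i\ge1$ splits a cell into at most $C$ parts. The measurements with $i=0$ create at most $n^C$ cells.

Now let $b$ and $b^*$ lie in the same cell after Step 1. Write $\beta=b-b^*$, $\gamma^*=\gamma(\cdot;b^*)$ and $\xi=\gamma(\cdot;b)-\gamma^*$. For $0\le t\le2$,
\begin{equation}\label{small}
|\beta(\gamma^*(t))|\le Cn^{-s},\qquad|\nabla\beta(\gamma^*(t))|\le Cn^{1-s},\qquad|\xi(t)|\le Ctn^{-s}.
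\end{equation}
Let $U$ be the propagator of the matrix $-\nabla b^*(\gamma^*(t))$, and define the linear map
\[
L_t(\beta)=-\int_0^tU(t,r)\beta(\gamma^*(r))\dd r.
\]
We have $\dot\xi=-\nabla b^*(\gamma^*)\xi-\beta(\gamma^*)-\nabla\beta(\gamma^*)\xi+O(|\xi|^2)$. Therefore
\begin{equation}\label{duhamel}
\xi(t)=L_t(\beta)-\int_0^tU(t,r)\nabla\beta(\gamma^*(r))\xi(r)\dd r+O\Big(t\sup_{r\le t}|\xi(r)|^2\Big).
\end{equation}
As $s\ge2$, it follows that
\begin{equation}\label{lin}
\xi(t)-L_t(\beta)=O(n^{1-2s})=O(n^{-s-1}).
\end{equation}

\emph{Step 2: the position of the streamline.} Fix one $b^*$ in each cell of Step 1. For $i=1,\dots,2n$ in turn, measure the components of $L_{t_i}$ with resolution $n^{-s-1}$. By \eqref{small}, $|\partial_tL_t(\beta)|\le Cn^{-s}$. Hence the oscillation of $L_{t_i}$ exceeds that of $L_{t_{i-1}}$ by at most $Cn^{-s-1}$, and each measurement splits a cell into at most $C$ parts. On a final cell, $L_t$ oscillates by at most $Cn^{-s-1}$ for every $t\in[0,2]$. By \eqref{lin}, the same is true of $\gamma(t;b)$.

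We have obtained at most $e^{Cn}$ functions $\chi_\nu$. Each is a product of at most $Cn$ factors of size $(C,Cn^{s+1})$, so it has size $(e^{Cn},n^C)$.

\emph{Step 3: quadratic expansion.} Choose a new $b^*$ in each final cell, and redefine $\beta,\gamma^*,\xi,U,L$ accordingly. Then \eqref{small} and \eqref{duhamel} still hold, and now also $|\xi|\le Cn^{-s-1}$. We deduce
\[
|\xi(t)-L_t(\beta)|\le Ctn^{-2s},\qquad|\xi(t)|+|L_t(\beta)|\le C\min\{n^{-s-1},\,tn^{-s}\}.
\]
We may thus replace $\xi(r)$ by $L_r(\beta)$ in the integral in \eqref{duhamel}. The total error is $O(tn^{1-3s}+tn^{-2s-2})=O(tn^{-2s-1})$.

Let $T$ and $T^*\le2x_1$ be the exit times for $b$ and $b^*$. Put $p=\gamma^*(T^*)$, $\xi=\xi(T^*)$ and $v=\ee_d-(b_d^*/b_1^*)(p)\,\ee_1$. Then $|T-T^*|\le2|\xi|$ and
\[
\gamma(T;b)-p=\xi-(T-T^*)\,b(p)+O(|\xi|^2).
\]
The first component of the left side is zero. Eliminating $T-T^*$, we get
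\[
\Gamma(x;b)-\Gamma(x;b^*)=\xi_d-\frac{b_d(p)}{b_1(p)}\,\xi_1+O(|\xi|^2),\qquad
\frac{b_d(p)}{b_1(p)}=\frac{b_d^*(p)}{b_1^*(p)}+\frac{v\cdot\beta(p)}{b_1^*(p)}+O(n^{-2s}).
\]
Here $|\xi|\le Cx_1n^{-s}$ and $|\xi|^2\le Cx_1n^{-2s-1}$. Altogether, on the cell,
\begin{equation}\label{quad}
\Gamma(x;b)=\Gamma(x;b^*)+v\cdot L_{T^*}(\beta)-\mathcal Q(\beta)+O(x_1n^{-2s-1}),
\end{equation}
where
\[
\mathcal Q(\beta)=\int_0^{T^*}v\cdot U(T^*,r)\nabla\beta(\gamma^*(r))L_r(\beta)\dd r+\frac{v\cdot\beta(p)}{b_1^*(p)}\,\ee_1\cdot L_{T^*}(\beta).
\]

\emph{Step 4: the size of the quadratic term.} The integrand is a sum of $d$ products of two linear functionals of $\beta$. On the cell, the factors are bounded by $Cn^{1-s}$ and $Cn^{-s-1}$. The last term is one such product, with bounds $Cn^{-s}$ and $Cx_1n^{-s}$.

Fix a real $\rho_1\in C_c^\infty(\R)$ with $\rho_1(t)=t$ on $[-1,1]$. Replace each factor $\ell(\beta)$, with bound $a$, by $a\rho_1(\ell(\beta)/a)$. This changes nothing on the cell. In each case $|\ell|/a\le Cn^{s+1}$, because $L_{T^*}$ has norm at most $Cx_1$. The resulting function $\mathcal Q_\nu$ on $\BB$ therefore has size $(Cx_1n^{-2s},n^C)$. Define
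\[
\Gamma_\nu(b)=\Gamma(x;b^*)+v\cdot L_{T^*}(b-b^*)-\mathcal Q_\nu(b).
\]
Then (i) follows from \eqref{quad}. The affine part of $\Gamma_\nu$ contributes to $e^{\ii\kappa\Gamma_\nu}$ a factor of size $(1,C|\kappa|)$. The rules for exponentials, products and sums now give (ii).
\end{proof}

\subsection{Complexity of FEONet}\label{app:fe}
We first explain how to pass from linear functionals to sensors. For a grid of spacing $h'$, let $Sb$ be the periodic tensor-product spline of degree $s+1$ whose B-spline coefficients are the grid values of $b$. Each derivative $\partial^\alpha Sb$ with $|\alpha|\le s$ is a convex combination of difference quotients of $b$, and these are averages of $\partial^\alpha b$. Hence $Sb\in\BB$ and $\|Sb-b\|_\infty\le Ch'$. By \eqref{outflow} and \eqref{girsanov},
\begin{equation}\label{sensors}
|u_\eps(x;Sb)-u_\eps(x;b)|\le Ch'/\sqrt\eps.
\end{equation}
Every linear functional of $Sb$ is a linear function of the sensor vector $\om$.

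Next we pass from nodal values to the whole domain. Let $h=1/\lceil\eps^{-4}\rceil$ and $w=u_\eps-\cor$. The corrector solves \eqref{pde} with the wind $0$, for which $\E\tau=x_1(1-x_1)/(2\eps)$. So \eqref{girsanov} gives $|w|\le C\dist(x,\partial D)^{1/2}/\eps$. Interior gradient estimates give $|\nabla w|\le C/\min\{\eps,\dist(x,\partial D)\}$. We use the first bound within distance $2\eps^3$ of $\partial D$ and the second elsewhere. The nodal interpolation error of $w$ is then at most $C\sqrt\eps$. Thus, for any networks $N_k$, the choice $\widehat\alpha_k=N_k(Sb)-\cor(x^{(k)})$ in \eqref{feonet} satisfies
\begin{equation}\label{nodal}
\sup_{x\in D}|u_\eps(x;b)-\widehat u(x;b)|\le\max_k|u_\eps(x^{(k)};b)-N_k(Sb)|+C\sqrt\eps.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $H_x$ from Lemma \ref{reduce}(b) with tolerance $\delta/4$, and let $n=\lceil\Lambda\eps^{-1/(4s+2)}\rceil$ with $\Lambda\ge1$. For each interior node $x$, define
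\begin{equation}\label{Fx}
F_x(b)=\sum_\nu\chi_\nu(b)\,H_x\Big(Pb,\frac{\Gamma_\nu(b)}{\sqrt{\eps x_1}}\Big).
\end{equation}
By Theorem \ref{tree}(i),
\[
|F_x(b)-u_\eps(x;b)|\le\delta/4+CKn^{-2s-1}/\sqrt\eps\le\delta/2
\]
if $\Lambda=\Lambda(\delta)$ is large.

Insert the Fourier representation of $H_x$ into \eqref{Fx}. The frequencies multiplying $\Gamma_\nu$ satisfy $|\kappa|\le K/\sqrt{\eps x_1}$, and hence $|\kappa|x_1n^{-2s}\le Kn$. Moreover $1/\sqrt{\eps x_1}\le n^C$, because $x_1\ge h$. By Theorem \ref{tree}(ii), $F_x$ has size $(e^{Cn},n^C)$. Lemma \ref{sampling} gives a network of width $e^{Cn}$ within $\delta/4$ of $F_x$.

We place these networks side by side, one for each of the at most $\eps^{-C}$ nodes, and take $h'=h$. The total width is at most $e^{Cn}$. By \eqref{sensors} and \eqref{nodal}, the error is at most $\delta$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{mainL2}]
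Let $n$ be large, take $h=h'=n^{-2s-1}$, and suppose that $\sqrt\eps\le h$. Let $g_h$ be the Fej\'er mean of $g$ of degree $1/h$. It takes values in $[0,1]$ and satisfies $|g_h-g|\le Ch/\varrho$. For each interior node, Theorem \ref{tree}(ii) shows that $\sum_\nu\chi_\nu g_h(\Gamma_\nu)$ has size $(e^{Cn},n^C)$. Let $N_k$ approximate it within $h$, as in Lemma \ref{sampling}, and put $\widehat\alpha_k=N_k(Sb)-\cor(x^{(k)})$. The total width is at most $e^{C_1n}$ for some $C_1\ge1$, and $|\widehat u|\le C$.

Let $\dist(x,\partial D)\ge2h$. The interpolation error of $\cor$ at $x$ is at most $Ch/\dist(x,\partial D)$. Up to an error of this order, $\widehat u(x;b)$ is a convex combination of values $g_h(t)$ with $|t-\Gamma(x;b)|\le Ch$. Here we used Theorem \ref{tree}(i) and the Lipschitz continuity of $\Gamma$. Together with Lemma \ref{reduce}(a), this gives on all of $D$
\[
|u_\eps-\widehat u|\le C\min\Big\{1,\ \frac h{\varrho(\Gamma)}+\frac h{\dist(x,\partial D)}\Big\}.
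\]
The maps between cross sections are bi-Lipschitz, so $\{x:\varrho(\Gamma(x;b))\le r\}$ has measure at most $Cr$. Hence $\|u_\eps-\widehat u\|_{L^2(D)}^2\le Ch=Cn^{-2s-1}$. Finally, take $n=\lfloor(\log W)/C_1\rfloor$. The hypothesis on $W$ ensures that $\sqrt\eps\le h$.
\end{proof}

\subsection{Further extensions}

\begin{proof}[Proof of Theorem \ref{hole}]
Translate the winds of Lemma \ref{gadget} by $r_0\ee_2$, and let $x=(\frac34,r_0)$. The backward streamline from $x$ has $\gamma_1(t)=\frac34-t$. For $t\le2$ it stays within $Cn^{-s-1}$ of the line $\{x_2=r_0\}$, which touches the hole at $(0,r_0)$. For $|\gamma_1|\le\frac14$ it is horizontal, at a height $r_0+\Gamma$ with $|\Gamma-\lambda Q|\le\lambda/2$.

We have $u_\eps'(x;b)=\E\tau$, where $\tau$ is now the exit time from $D'$. Outside an event of probability $C\sqrt\eps/\lambda$, we have $\sup_{t\le2}|X_t-\gamma(t)|<\lambda/2$. Consider such a path, for large $n$. If $Q\ge1$, it misses the hole and exits through $\{x_1=-1\}$, so $\tau=\frac74+o(1)$. If $Q\le-1$, it is inside the hole at time $\frac34$. It can meet the hole only within $o(1)$ of $(0,r_0)$, so $\tau=\frac34+o(1)$.

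For every path, $\tau$ is at most the time at which $\frac34-t+\sqrt{2\eps}B^1_t$ reaches $-1$. This time has mean $\frac74$ and a bounded second moment. Thus $F=u'_\eps(x;b)-\frac34$ satisfies $|F|\le1$ and
\[
|F-\one_{\{Q>0\}}|\le o(1)+C(\sqrt\eps/\lambda)^{1/2}\qquad\text{if }|Q|\ge1.
\]
Apply Lemma \ref{threshold} with $q=0$ and $n=\lfloor c_1\eps^{-1/(4s+2)}\rfloor$, where $c_1$ is small.
\end{proof}

In the last two proofs, $h=1/\lceil\eps^{-4}\rceil$, $x$ is an interior node, and $H_x$ has tolerance $\delta/4$. An error $O(\eps^3)$ in $\Gamma$ then changes $H_x(Pb,\Gamma/\sqrt{\eps x_1})$ by $O(\sqrt\eps)$.

\begin{proof}[Proof of Theorem \ref{planar}]
Let $\Delta=\eps^3$. Let $\ell_j(b)$ be the integral of $b_1\dd x_2-b_2\dd x_1$ along the segment from $(0,j\Delta)$ to $x$. If $b\in\BB_{\rm div}$, this form is closed and vanishes along streamlines, so
\[
\ell_j(b)=\int_{j\Delta}^{\Gamma(x;b)}b_1(0,t)\dd t.
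\]
Let $\rho_2$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $|j|\le3/\Delta$, put
\[
\chi_j=\rho_2(\ell_j/\Delta)-\rho_2(\ell_{j+1}/\Delta),\qquad\Gamma_j=j\Delta.
\]
On $\BB_{\rm div}$ the $\chi_j$ are nonnegative and sum to one, and $\chi_j$ vanishes unless $|\Gamma-\Gamma_j|\le3\Delta$. With these functions, \eqref{Fx} is within $\delta/4+C\sqrt\eps$ of $u_\eps(x;\cdot)$ on $\BB_{\rm div}$.

We may cut off $\rho_2$ outside the range of its arguments, which has length $O(1/\Delta)$. So $F_x$ has size $(\eps^{-C},\eps^{-C})$ on $\BB$, and Lemma \ref{sampling} approximates it within $\delta/4$ with width $\eps^{-C}$. Since $F_x$ involves only fluxes and point values, it is $\eps^{-C}$-Lipschitz in the supremum norm. If $h'$ is a large enough power of $\eps$, then $|F_x(Sb)-F_x(b)|\le\delta/4$. Now \eqref{nodal} completes the proof.
\end{proof}

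\begin{proof}[Proof of Theorem \ref{deep}]
We use the following standard fact. Consider a function of a fixed number of variables whose supremum, Lipschitz constant and domain diameter are at most $\eps^{-C}$. One hidden layer of width $\eps^{-C'}$ approximates it within any fixed power of $\eps$. Indeed, it suffices to cut off, mollify and repeat the proof of Lemma \ref{sampling}. This applies to $H_x$. By \eqref{sensors} and \eqref{nodal}, with $h'=h$, it remains to compute $\Gamma(x;b)$ within $O(\eps^3)$ from point values of $b\in\BB$.

Choose $J$ with $2^{-J}\asymp\eps^3$, and bisect $[0,x_1]$ repeatedly, $J$ times. For each resulting interval $I$, let $\Phi_I:\R^{d-1}\to\R^{d-1}$ transport the transverse coordinates along streamlines from the right end of $I$ to its left end. This map commutes with integer translations and has Lipschitz constant at most $e^{C|I|}$. We tabulate approximations of the $\Phi_I$ on a grid of spacing $4^{-J}$.

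At the finest level, one Euler step has error $O(4^{-J})$, and each entry is a Lipschitz function of one value of $b$. To merge two adjacent intervals, we evaluate the multilinear interpolant of the left table at the entries of the right table. Each new scalar entry is a sum of $\eps^{-C}$ functions of at most $d$ old scalar entries, with Lipschitz constants at most $\eps^{-C}$. So one hidden layer of width $\eps^{-C}$ performs all merges of one level with error $4^{-J}$.

The largest error $E_j$ among the intervals of length $2^{-j}x_1$ satisfies
\[
E_{j-1}\le\big(1+e^{C2^{-j}}\big)E_j+C4^{-J}.
\]
Hence $E_0\le C2^J4^{-J}\le C\eps^3$. The entry of the last table nearest to $(x_2,\dots,x_d)$ gives $\Gamma(x;b)$ to this accuracy. The values $Pb$ are carried along by identity channels, and one more layer evaluates $H_x$. The depth is $O(J)=O(\log(1/\eps))$.
\end{proof}

\begin{thebibliography}{99}\small
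\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{Cao} S.~Cao, R.~Guo, D.~Z. Huang, and N.~Liu. Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101, 2026.
\bibitem{ChenChen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Netw.}, 6:911--917, 1995.
\bibitem{Dahmen} W.~Dahmen. Compositional sparsity, approximation classes, and parametric transport equations. arXiv:2207.06128, 2022.
\bibitem{Daniely} A.~Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.
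\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
\bibitem{HPU} J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{FEONet} Y.~Hong, S.~Ko, and J.~Lee. Finite element operator network for solving elliptic-type parametric PDEs. arXiv:2308.04690, 2023.
\bibitem{HKL} Y.~Hong, S.~Ko, and J.~Lee. Error analysis for finite element operator learning methods for solving parametric second-order elliptic PDEs. arXiv:2404.17868, 2024.
\bibitem{JSA} M.~Janzamin, H.~Sedghi, and A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{Kacewicz} B.~Z. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. \emph{Numer. Math.}, 45:93--104, 1984.
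\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
\bibitem{LP} F.~Laakmann and P.~Petersen. Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs. \emph{Adv. Comput. Math.}, 47:11, 2021.
\bibitem{LMHM} S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. In \emph{International Conference on Learning Representations}, 2023.
\bibitem{LS} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
\bibitem{eFEONet} J.~Lee, Y.~Hong, S.~Ko, and J.~Y. Lee. Data-free asymptotics-informed operator networks for singularly perturbed PDEs. arXiv:2512.22006, 2025.
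\bibitem{DON} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.
\bibitem{OR} M.~Ohlberger and S.~Rave. Reduced basis methods: success, limitations and future challenges. In \emph{Proceedings of ALGORITMY}, pages 1--12, 2016.
\bibitem{Petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Razborov} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67:145--159, 2003.
\bibitem{RST} H.-G. Roos, M.~Stynes, and L.~Tobiska. \emph{Robust Numerical Methods for Singularly Perturbed Differential Equations}. Springer, second edition, 2008.
\bibitem{VJOB} L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{J. Mach. Learn. Res.}, 23(122):1--56, 2022.
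\end{thebibliography}

\end{document}
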